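# A Chain Rule and a Rényi Entropy Law for Thompson Sampling with Infinite Action Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Information-theoretic regret bounds for Thompson Sampling measure the prior by the Shannon entropy of the optimal action or, on a continuum, of a quantization of it. We ask which functional of the law of the optimal action actually governs the regret. For every such law and every horizon $T$, we determine the largest Bayesian regret compatible with it, up to constant factors and an additive $O(\sqrt T)$. To the same accuracy, no policy has a better guarantee than Thompson Sampling. The result covers Lipschitz rewards on any compact metric space and Hölder rewards of any order $\nu$ on $[0,1]^d$. When the optimal action has a density $q$, the answer is asymptotically of order $T^\beta\int q^\beta$ with $\beta=(\nu+d)/(2\nu+d)$, so the relevant entropy is the Rényi entropy of order $\beta$. The main tool is a chain rule that bounds the regret on a partitioned problem by a sum of regrets within the cells.

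**Index Terms:** continuum-armed bandits, Thompson Sampling, Rényi entropy, quantization, regret bounds.

## I. Introduction

In a bandit problem, an agent repeatedly chooses an action and observes only that action's noisy reward. Its regret is the reward lost by not knowing the best action. Thompson Sampling (TS) [1] draws each action from the posterior law of the optimal action $A^\star$. A good analysis should explain how much it gains from prior knowledge of where $A^\star$ lies.

Russo and Van Roy [2] bounded the regret in terms of the Shannon entropy $\mathrm H(A^\star)$, and Dong and Van Roy [3] replaced this with the entropy of a compressed statistic. Gouverneur, Rodríguez-Gálvez, Oechtering and Skoglund [4] carried the argument over to infinite action spaces. They partition the actions into cells, pay for the entropy of the cell containing $A^\star$, and charge a fixed distortion per round inside that cell. For Lipschitz rewards, they then bound the entropy using a covering number. This leaves open a basic question: *on an infinite action space, how much regret does a given law of $A^\star$ allow?*

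In this work, we answer that question. For a law $Q$ and smoothness $\nu$, with $\nu=1$ for Lipschitz rewards, define

$$
h(a):=\min\{r\ge0:\ T\,Q(B(a,r))\,r^{2\nu}\ge1\},\qquad \mathcal C_T(Q):=T\int h^\nu\,dQ, \tag{1}
$$

where $B(a,r)$ is a closed ball. We prove three results.

- TS has regret $O(\mathcal C_T(Q))$ under every prior with $A^\star\sim Q$ (Theorem 2).
- For every $Q$ and $T$, some such prior forces every policy to incur regret $\Omega(\mathcal C_T(Q))-O(\sqrt T)$ (Theorem 3).
- For densities, $\mathcal C_T(Q)$ is governed by a Rényi entropy. For singular laws, even the exponent of $T$ can change (Corollaries 1 and 2).

For higher-order smoothness, we must account for what TS learns inside the cells. We do this with a chain rule (Theorem 1), in which a cell of prior probability $p$ contributes as if it were played on its own for $pT$ rounds.

The closest earlier results concern either finitely many actions or bounds that ignore $Q$. For finitely many actions, Lattimore and Szepesvári [5] analyzed TS with the square-root potential that we use in Proposition 1. Lattimore [6] determined the price of favoring some arms over others, and our lower bound borrows his device of making exploration costly. Shufaro et al. [7] gave lower bounds in terms of $\mathrm H(A^\star)$.

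On a continuum, Lipschitz bandits are studied in [8]. Liu, Wang and Singh [9] attain $\tilde O(T^\beta)$ for Hölder rewards by running a master algorithm over local polynomial bandits. For TS with such rewards on an interval, Grant and Leslie [10] obtained an exponent larger than $\beta$, a gap that Corollary 1 closes. Master algorithms [11] and the analysis of mixture priors in [12] are the nearest relatives of our chain rule. We know of no earlier matching bounds for a prescribed law of $A^\star$ on a continuum.

## II. Preliminaries

### A. General notation

We write $x_+=\max(x,0)$. The letters $c,C$ denote positive constants that depend only on $d$ and $\nu$ and may change between lines.

Dyadic subcubes of $[0,1]^d$ are half-open, except on the upper boundary of $[0,1]^d$, so each generation is a partition. The side of a cube $I$ is $\ell_I$.

### B. Problem setup

The action space $\mathcal A$ and the parameter space $\mathcal O$ are standard Borel. A parameter $\Theta$ is drawn from a known prior. In round $t$, a policy draws $A_t$ from a law that depends only on the history $H^t=(A_i,R_i)_{i<t}$. It then receives a fresh reward $R_t=R(A_t,\Theta)$. We assume only that

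$$
\mathbb E[R(a,\theta)^2]\le1\quad\text{for all }a,\theta. \tag{2}
$$

Let $\mu(a,\theta)=\mathbb E[R(a,\theta)]$, let $\pi_\star(\theta)$ be a measurable maximizer of $\mu(\cdot,\theta)$, and set $A^\star=\pi_\star(\Theta)$. The Bayesian regret is

$$
\mathbb E[\mathrm{Regret}(T)]=\mathbb E\sum_{t=1}^T\big(\mu(A^\star,\Theta)-\mu(A_t,\Theta)\big).
$$

The chain rule holds in this generality. The matching bounds concern two settings.

- **(L)** $(\mathcal A,\rho)$ is a compact metric space of diameter at most $1$, each $\mu(\cdot,\theta)$ is $1$-Lipschitz, and $\nu=1$.
- **(H)** $\mathcal A=[0,1]^d$ with the sup-norm metric $\rho$, $\nu>0$, and $s=\lceil\nu\rceil-1$. Each $\mu(\cdot,\theta)$ has partial derivatives up to order $s$ bounded by $1$, and those of order $s$ are $(\nu-s)$-Hölder with constant $1$.

In either setting, consider all priors and reward distributions for which $A^\star\sim Q$. Let $\mathrm R^{\rm TS}_T(Q)$ be the supremum of the TS regret over these problems. Let $\mathrm R^{\rm opt}_T(Q)$ be the supremum of the Bayes-optimal regret, so that $\mathrm R^{\rm opt}_T(Q)\le\mathrm R^{\rm TS}_T(Q)$.

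### C. Thompson Sampling algorithm

Let $P_t$ and $Q_t$ be the laws of $\Theta$ and $A^\star$ given $H^t$. TS samples $\hat\Theta_t\sim P_t$ and plays $\pi_\star(\hat\Theta_t)$, so $A_t\sim Q_t$. All partitions below belong to the analysis only.

### D. Notation specific to bandit problems

We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $H^t$. The one-round regret of TS under a law $P$ is

$$
\Delta(P):=\iint\big(\mu(\pi_\star(\theta),\theta)-\mu(\pi_\star(\theta'),\theta)\big)\,P(d\theta)P(d\theta')\in[0,2].
$$

The regret of TS therefore equals $\sum_t\mathbb E\,\Delta(P_t)$.

## III. Compressed Statistics and Stable Cells

Let $\{\mathcal O_k\}$ be a countable measurable partition of $\mathcal O$, and let $Z$ be the index of the cell containing $\Theta$. When $\mathcal O_k=\pi_\star^{-1}(\mathcal A_k)$ for a partition of the actions, $Z$ is the statistic $A^\star_\varepsilon$ of [4]. That paper assumes that confusing two actions of one cell costs at most $\varepsilon$. It obtains the bound $\sqrt{\tilde\Gamma T\,\mathrm H(Z)}+\varepsilon T$, where $\tilde\Gamma$ bounds a compressed information ratio.

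Put $p_t(k)=\mathbb P_t(Z=k)$ and $p_k=p_1(k)$, and omit cells of probability zero. Let $P_t^k$ and $Q_t^k$ be the laws of $\Theta$ and $A^\star$ given $H^t$ and $Z=k$. Let $\mu_t(a)$ and $\mu_t^k(a)$ be the averages of $\mu(a,\cdot)$ under $P_t$ and $P_t^k$. Since $Q_t=\sum_kp_t(k)Q_t^k$, we have

$$
\Delta(P_t)=\sum_kp_t(k)\Delta(P_t^k)+b_t,\qquad b_t:=\sum_kp_t(k)\int(\mu_t^k-\mu_t)\,dQ_t^k. \tag{3}
$$

The assumption of [4] bounds the first sum by $\varepsilon$. We want instead to use the fact that TS learns within each cell. Given $Z=k$, however, it samples from $P_t^k$ only with probability $p_t(k)$. The following definition allows for this, and is modeled on the stability condition of [11].

**Definition 1.** Let $\sigma,\varepsilon\ge0$ and $0<\alpha<1$. A cell is *$(\sigma,\alpha,\varepsilon)$-stable* if the following holds for every prior on the cell, every horizon and every policy. Whenever $H^t$-measurable weights $w_t\in[0,1]$ satisfy $\mathbb P_t(A_t\in\cdot)\ge w_tQ_t$ as measures,

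$$
\mathbb E\sum_tw_t\Delta(P_t)\le\sigma n^\alpha+\varepsilon n,\qquad\text{where } n:=\mathbb E\sum_tw_t.
$$

With $w_t\equiv1$, this is an ordinary regret bound for TS on the cell. The cells of [4] are stable with $\sigma=0$.

## IV. Main Results

We first bound the regret across cells, by applying the potential of [5] to the statistic $Z$.

**Proposition 1.** *For every countable partition, TS satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le3\sum_k\sqrt{p_kT}+\sum_{t=1}^T\mathbb E\,\Delta(P_t^Z).
$$

*Proof.* Let $F_t=\sum_k\sqrt{p_t(k)}$. We may assume $F_1<\infty$. Let $M_a$ be the law of the reward of action $a$ given $H^t$, and let $M_a^k$ be its law given also $Z=k$. Set $D_k(a)^2=\int(\sqrt{dM_a^k}-\sqrt{dM_a})^2$. Bayes' rule gives

$$
\mathbb E_t\big[\sqrt{p_{t+1}(k)}\mid A_t=a\big]=\sqrt{p_t(k)}\,\big(1-\tfrac12D_k(a)^2\big).
$$

By Cauchy–Schwarz and (2),

$$
(\mu_t^k(a)-\mu_t(a))^2\le D_k(a)^2\int y^2\big(\sqrt{dM_a^k}+\sqrt{dM_a}\big)^2\le4D_k(a)^2.
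$$

Since $A_t\sim Q_t\ge p_t(k)Q_t^k$, it follows that

$$
F_t-\mathbb E_tF_{t+1}\ge\frac18\sum_kp_t(k)^{3/2}\int(\mu_t^k-\mu_t)^2\,dQ_t^k\ge\frac{b_t^2}{8F_t},
$$

where the last step is Cauchy–Schwarz again. In particular $\mathbb EF_t\le F_1$, and

$$
\mathbb E\sum_tb_t\le\Big(8\sum_t\mathbb EF_t\Big)^{1/2}\Big(\sum_t\mathbb E[F_t-F_{t+1}]\Big)^{1/2}\le\sqrt{8T}\,F_1.
$$

Summing (3) over $t$ completes the proof. ∎

We can now prove the chain rule.

**Theorem 1.** *If each cell $\mathcal O_k$ is $(\sigma_k,\alpha_k,\varepsilon_k)$-stable, then TS satisfies*

$$
\mathbb E[\mathrm{Regret}(T)]\le\sum_k\left[3\sqrt{p_kT}+\frac{4\sigma_k}{\alpha_k(1-\alpha_k)}(p_kT)^{\alpha_k}+\varepsilon_kp_kT\right].
$$

*Proof.* Fix $k$ and write $p,\sigma,\alpha,\varepsilon$ for its parameters. For $u\in\{1/2,1/4,\dots\}$, say that round $t$ has *level* $u$ if $u<p_t(k)\le2u$. On $\{Z=k\}$, almost surely every round has exactly one level. Let $\tau_u$ be the first round of level $u$. Since $\tau_u$ is a stopping time,

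$$
\mathbb P(Z=k,\ \tau_u\le T)=\mathbb E\big[p_{\tau_u}(k)\mathbf 1\{\tau_u\le T\}\big]\le\min(p,2u). \tag{4}
$$

Condition on $Z=k$, on $\tau_u=t_0$, and on $H^{t_0}$. Rounds $t_0,\dots,T$ then form a bandit problem with prior $P_{t_0}^k$ on $\mathcal O_k$ and posteriors $P_t^k$. The continuation of TS is a policy for this problem, and its action law satisfies $Q_t\ge p_t(k)Q_t^k$.

Definition 1 therefore applies with $w_t=u\,\mathbf 1\{t\text{ has level }u\}$, for which $n\le uT$. It bounds the conditional expectation of $\sum_tw_t(\Delta(P_t^k)-\varepsilon)$ by $\sigma(uT)^\alpha$. Dividing by $u$, using (4), and summing over levels gives

$$
\mathbb E\Big[\mathbf 1\{Z=k\}\sum_t(\Delta(P_t^k)-\varepsilon)\Big]\le\sigma T^\alpha\sum_u\min(p,2u)\,u^{\alpha-1}.
$$

Split the last sum at $2u=p$. Both parts are geometric, so it is at most

$$
2^{1-\alpha}p^\alpha\Big(\frac1{1-2^{-\alpha}}+\frac1{1-2^{\alpha-1}}\Big)\le\frac{4p^\alpha}{\alpha(1-\alpha)},
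$$

using $1-2^{-x}\ge x/2$ on $[0,1]$. Now sum over $k$ and apply Proposition 1. ∎

Next we show that cells with nearly linear rewards are stable. For exactly linear rewards, bounds of order $m\sqrt T$ in dimension $m$ appear in [13], [14] for variants of TS. Here we need a bound for TS itself that tolerates both the weights $w_t$ and an approximation error.

**Proposition 2.** *Let $\varphi$ and $\psi$ be bounded measurable maps into $\mathbb R^m$. Suppose that*

$$
|\mu(a,\theta)-\langle\varphi(a),\psi(\theta)\rangle|\le\eta
$$

*whenever $\theta,\theta'$ belong to a given cell and $a=\pi_\star(\theta')$. Then the cell is $(4m,\tfrac12,4\sqrt m\,\eta)$-stable.*

*Proof.* We use the matrix fidelity and its variational formula [15],

$$
\Phi(V,\Sigma):=\operatorname{tr}\big[(V^{1/2}\Sigma V^{1/2})^{1/2}\big]=\inf_{X\succ0}\tfrac12\operatorname{tr}(VX+\Sigma X^{-1}).
$$

The formula extends from positive definite to positive semidefinite matrices by continuity. It shows that $\Phi$ is jointly concave. It also shows that $\mathbb E\langle U,U'\rangle\le\Phi(\mathbb E[UU^\top],\mathbb E[U'U'^\top])$ for random vectors $U,U'$.

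Let $V_t=\mathbb E_t[\varphi(A^\star)\varphi(A^\star)^\top]$, $\Sigma_t=\operatorname{Cov}_t(\psi(\Theta))$, and $\Phi_t=\Phi(V_t,\Sigma_t)$. Then

$$
\Delta(P_t)\le2\eta+\mathbb E_t\langle\varphi(A^\star),\psi(\Theta)-\mathbb E_t\psi(\Theta)\rangle\le2\eta+\Phi_t. \tag{5}
$$

*One-step decrease.* Let $e_1,\dots,e_m$ be an orthonormal eigenbasis of $V_t^{1/2}\Sigma_tV_t^{1/2}$, with eigenvalues $\lambda_i^2$ and $\lambda_i\ge0$. Thus $\Phi_t=\sum_i\lambda_i$. Given $H^t$, the variables

$$
Y_i=\langle V_t^{1/2}e_i,\ \psi(\Theta)-\mathbb E_t\psi(\Theta)\rangle
$$

are centered and orthogonal, with variances $\lambda_i^2$. Put $v_i=\mathbb E_t[(\mathbb E_{t+1}Y_i)^2]$. We use concavity, the identity $\mathbb E_tV_{t+1}=V_t$, and the inequality $\operatorname{tr}X^{1/2}\le\sum_i(e_i^\top Xe_i)^{1/2}$ for $X\succeq0$. They give

$$
\mathbb E_t\Phi_{t+1}\le\Phi(V_t,\mathbb E_t\Sigma_{t+1})\le\sum_i\sqrt{\lambda_i^2-v_i}\le\Phi_t-\sum_{i:\lambda_i>0}\frac{v_i}{2\lambda_i}. \tag{6}
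$$

Consider only indices with $\lambda_i>0$, and let $\zeta_i(a)=\mathbb E_t[Y_i\,\mu(a,\Theta)]$. Since $A_t$ and $\Theta$ are independent given $H^t$, we have $\zeta_i(A_t)=\mathbb E_t[(\mathbb E_{t+1}Y_i)R_t\mid A_t]$. Cauchy–Schwarz and (2) now yield

$$
v_i\ge\mathbb E_t[\zeta_i(A_t)^2]\ge w_t\|\zeta_i\|^2_{L^2(Q_t)}.
$$

Write $\zeta_i(a)=\langle\varphi(a),\Sigma_tV_t^{1/2}e_i\rangle+\lambda_i\xi_i(a)$, where

$$
\xi_i(a)=\mathbb E_t\big[\lambda_i^{-1}Y_i\,\big(\mu(a,\Theta)-\langle\varphi(a),\psi(\Theta)\rangle\big)\big].
$$

The first summand has $L^2(Q_t)$-norm $\lambda_i^2$. Bessel's inequality gives $\sum_i\xi_i(a)^2\le\eta^2$ for $Q_t$-almost every $a$. Hence the norms $\eta_i=\|\xi_i\|_{L^2(Q_t)}$ sum to at most $x_0:=\sqrt m\,\eta$, and $v_i\ge w_t\lambda_i^2(\lambda_i-\eta_i)_+^2$. By (6) and the power mean inequality,

$$
\Phi_t-\mathbb E_t\Phi_{t+1}\ge\frac{w_t}2\sum_i(\lambda_i-\eta_i)_+^3\ge\frac{w_t}{2m^2}(\Phi_t-x_0)_+^3. \tag{7}
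$$

*Summation.* For $z>0$, let $G(x)=\int_0^x\max(z,y-x_0)^{-2}\,dy$. This function is concave, increasing, and bounded by $x_0/z^2+2/z$. Since $y_+^3/\max(z,y)^2\ge y-z$ for all real $y$, inequality (7) gives

$$
G(\Phi_t)-\mathbb E_tG(\Phi_{t+1})\ge G'(\Phi_t)(\Phi_t-\mathbb E_t\Phi_{t+1})\ge\frac{w_t}{2m^2}(\Phi_t-x_0-z).
$$

Summing over $t$ and using (5), we obtain

$$
\mathbb E\sum_tw_t\Delta(P_t)\le(2\eta+x_0+z)n+2m^2\Big(\frac{x_0}{z^2}+\frac2z\Big).
$$

The case $n=0$ is trivial. Otherwise, the choice $z=2m/\sqrt n$ makes the right side $4m\sqrt n+(2+\tfrac32\sqrt m)\eta n$, which proves the claim. ∎

We now turn to settings (L) and (H). The radius $h$ in (1) is, apart from a logarithm, the local bandwidth for nonparametric regression with design law $Q$ [16]. The minimum in (1) exists by right-continuity. Moreover,

$$
T^{-1/2}\le h(a)^\nu\le1,\qquad|h(a)-h(a')|\le\rho(a,a'), \tag{8}
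$$

where the second property follows from $B(a,r)\subseteq B(a',r+\rho(a,a'))$. We build a partition adapted to $h$ by the greedy rule of Mettu and Plaxton [17].

**Proposition 3.** *There are finitely many points $x_k$ and a measurable partition $\{\mathcal A_k\}$ of $\mathcal A$ such that $\rho(a,x_k)<3h(a)$ and $h(x_k)\le4h(a)$ for all $a\in\mathcal A_k$, and*

$$
\sum_kh(x_k)^{-\nu}\le\sum_k\sqrt{TQ(\mathcal A_k)}\le4^\nu\,\mathcal C_T(Q).
$$

*Proof.* Choose $x_k$ to minimize $h$ on the compact set $\{a:\rho(a,x_j)\ge3h(a)\text{ for all }j<k\}$, and stop when this set is empty. The values $h(x_k)$ are nondecreasing, so $\rho(x_j,x_k)\ge3\max\{h(x_j),h(x_k)\}$ for $j\ne k$. By (8) and compactness, the process stops.

Let $\mathcal A_k$ be the Voronoi cell of $x_k$, with ties broken by index. For $a\in\mathcal A_k$, the stopping rule gives $\rho(a,x_k)<3h(a)$, and (8) then gives $h(x_k)\le4h(a)$.

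By separation, $\mathcal A_k\supseteq B(x_k,h(x_k))$, so $TQ(\mathcal A_k)h(x_k)^{2\nu}\ge1$. Therefore

$$
h(x_k)^{-\nu}\le\sqrt{TQ(\mathcal A_k)}\le TQ(\mathcal A_k)h(x_k)^\nu\le4^\nu T\int_{\mathcal A_k}h^\nu\,dQ.
$$

Summing over $k$ proves the claim. ∎

In setting (H), we also use the rate-distortion functional

$$
\mathcal D_T(Q):=\inf_{\mathcal I}\sum_{I\in\mathcal I}\Big(\sqrt{TQ(I)}+TQ(I)\,\ell_I^\nu\Big), \tag{9}
$$

where $\mathcal I$ ranges over finite partitions of $[0,1]^d$ into dyadic cubes.

**Theorem 2.** *For every $Q$ and $T\ge1$,*

$$
\mathrm R^{\rm TS}_T(Q)\le18\,\mathcal C_T(Q)\quad\text{in (L)},
$$

$$
\mathrm R^{\rm TS}_T(Q)\le C\,\mathcal D_T(Q)\quad\text{and}\quad\mathcal D_T(Q)\le C\,\mathcal C_T(Q)\quad\text{in (H)}.
$$

*Proof.* In (L), use the cells $\pi_\star^{-1}(\mathcal A_k)$ from Proposition 3. The Lipschitz property gives

$$
\Delta(P_t^k)\le2\int\rho(a,x_k)\,Q_t^k(da)\le6\int h\,dQ_t^k.
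$$

Thus $\sum_t\mathbb E\,\Delta(P_t^Z)\le6\,\mathcal C_T(Q)$. The other term in Proposition 1 is at most $12\,\mathcal C_T(Q)$.

In (H), take any partition $\mathcal I$ as in (9). On $I\in\mathcal I$, the function $\mu(\cdot,\theta)$ is within $C\ell_I^\nu$ of its Taylor polynomial of degree $s$ at the center of $I$. Proposition 2 therefore applies to $\pi_\star^{-1}(I)$, with $\varphi$ the monomials, $\psi$ the Taylor coefficients, and $m=\binom{d+s}{s}$. Theorem 1 gives $\mathrm R^{\rm TS}_T(Q)\le C\,\mathcal D_T(Q)$.

To bound $\mathcal D_T(Q)$, we subdivide adaptively as in [18]. Call a dyadic cube $J$ *heavy* if $TQ(J)\ell_J^{2\nu}\ge1$. The unit cube is heavy, parents of heavy cubes are heavy, and there are finitely many heavy cubes. The non-heavy children of heavy cubes thus form a partition. Each such child $I$ contributes at most $2\ell_I^{-\nu}$ to (9), so

$$
\mathcal D_T(Q)\le C\sum_{J\text{ heavy}}\ell_J^{-\nu}.
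$$

If $J$ is heavy and $a\in J$, then $h(a)\le\ell_J$. Proposition 3 supplies an $x_k$ with $\rho(a,x_k)<3\ell_J$ and $\ell_J\ge h(x_k)/4$. For each $k$ and each side length, at most $7^d$ cubes arise in this way. Summing the geometric series over side lengths gives

$$
\sum_{J\text{ heavy}}\ell_J^{-\nu}\le C\sum_kh(x_k)^{-\nu}\le C\,\mathcal C_T(Q).\qquad∎
$$

The converse holds for every law and every policy.

**Theorem 3.** *For every $Q$ and $T\ge1$,*

$$
\mathrm R^{\rm opt}_T(Q)\ge\tfrac1{30}\,\mathcal C_T(Q)-\tfrac16\sqrt T\quad\text{in (L)},\qquad
\mathrm R^{\rm opt}_T(Q)\ge c\,\mathcal C_T(Q)-C\sqrt T\quad\text{in (H)}.
$$

*These bounds hold already for problems with rewards in $\{-1,1\}$ and a unique optimal action for each parameter.*

*Proof.* Write $\delta=h^\nu$, $S=\mathcal C_T(Q)$, $\Lambda=(4/3)^\nu$, and $B_x=B(x,h(x)/4)$. If $a\in B_x$, then (8) gives $h(x)\le\frac43h(a)$, and hence $\rho(a,x)\le h(a)/3$. Also, $TQ(B(a,r))r^{2\nu}<1$ for all $r<h(a)$. Letting $r\uparrow h(a)$, we obtain

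$$
\delta(x)\le\Lambda\delta(a)\ \text{ if }a\in B_x,\qquad Q\{x:a\in B_x\}\le\frac1{T\delta(a)^2}. \tag{10}
$$

*Construction.* For a small $\kappa>0$, we construct admissible mean reward functions $g$ and $(f_x)_{x\in\mathcal A}$, bounded by $1/2$ in absolute value, such that:

1. $g\le-\kappa\delta$ everywhere.
2. $x$ is the unique maximizer of $f_x$, and $f_x(x)=\kappa\delta(x)$.
3. $|f_x-g|\le M\kappa\,\delta\,\mathbf 1_{B_x}$, where $M$ does not depend on $\kappa$, $Q$ or $T$.

In (L), take

$$
g=-\kappa h,\qquad f_x(a)=\kappa\max\{-h(a),\ h(x)-9\rho(a,x)\}.
$$

These functions are $9\kappa$-Lipschitz. Outside $B_x$, we have $h(x)-9\rho(a,x)\le-h(x)-\rho(a,x)\le-h(a)$, so $f_x=g$ there. Properties 1–3 hold with $M=7/3$ whenever $\kappa\le1/9$.

In (H), extend $h$ to $\mathbb R^d$ by (1). It remains positive and $1$-Lipschitz. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that is supported in $[-\frac14,\frac14]^d$, is at least $\frac12$ on $[-\frac18,\frac18]^d$, and equals $1$ exactly at the origin. Define

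$$
\tilde\delta(a)=C_0\int h(y)^{\nu-d}\,\chi\Big(\frac{a-y}{h(y)}\Big)\,dy.
$$

The integrand vanishes unless $\rho(a,y)\le h(a)/3$, and there $h(y)$ is comparable to $h(a)$. The factor $\chi$ is at least $1/2$ when $\rho(a,y)\le h(a)/9$. For a suitable $C_0=C_0(d,\nu)$, we therefore have $\tilde\delta\ge\delta$. Differentiating under the integral bounds the derivatives of $\tilde\delta$ of each order $0\le j\le s+1$ by $Ch^{\nu-j}$. Put

$$
g=-\kappa\tilde\delta,\qquad f_x(a)=g(a)+\chi\Big(\frac{a-x}{h(x)}\Big)\big(\kappa\delta(x)-g(a)\big).
$$

Properties 1–3 follow, using (10) for the third.

By the Leibniz rule, the derivatives of $g$ and $f_x$ of order $j\le s+1$ are bounded by $C\kappa h^{\nu-j}$. A derivative of order $s$ thus changes by at most $C\kappa\rho(a,a')^{\nu-s}$ between $a$ and $a'$. This follows from the mean value theorem if $\rho(a,a')\le h(a)/2$, and from $h(a),h(a')\le3\rho(a,a')$ otherwise. Since $h\le1$ on the cube, the functions are admissible for small $\kappa$.

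Now let $\Theta\sim Q$ and $\mu(\cdot,x)=f_x$, with rewards in $\{-1,1\}$. Then $A^\star=\Theta\sim Q$.

*Regret against the baseline.* Fix a policy. Write $\mathbb E^x$ and $\mathbb E^g$ for expectations when the mean reward is $f_x$ and $g$, respectively. Let $\tau$ be the first round at which $\sum_{t\le\tau}\delta(A_t)\ge S$, or $T$ if there is none. Set $W=\sum_{t\le\tau}\delta(A_t)$. Since $\delta\le1\le S$,

$$
W\le2S,\qquad\tau S/T+W\ge S.
$$

By properties 1–3, the regret under $f_x$ is at least $\kappa\,\mathbb E^xX_x$, where

$$
X_x:=\sum_{t\le\tau}\big(\delta(x)+\delta(A_t)\big)\mathbf 1\{A_t\notin B_x\}.
$$

This variable takes values between $0$ and $\omega(x):=T\delta(x)+2S$. For every action sequence, (8) and (10) give

$$
\int X_x\,Q(dx)\ge\frac{\tau S}T+W-\sum_{t\le\tau}\frac{1+\Lambda}{T\delta(A_t)}\ge S-(1+\Lambda)\sqrt T. \tag{11}
$$

In particular, $\int\mathbb E^gX_x\,Q(dx)$ satisfies the same lower bound.

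*Change of measure.* Let $K_x$ be the relative entropy of the history stopped at $\tau$ under $g$, with respect to the same history under $f_x$. Two laws on $\{-1,1\}$ with means $y,y'\in[-\frac12,\frac12]$ have relative entropy at most $\frac43(y-y')^2$. The chain rule for relative entropy gives

$$
K_x\le\tfrac43M^2\kappa^2\,\mathbb E^g\sum_{t\le\tau}\delta(A_t)^2\,\mathbf 1\{A_t\in B_x\}.
$$

By (10),

$$
\int\omega(x)K_x\,Q(dx)\le\tfrac43M^2\kappa^2\,\mathbb E^g\Big[\Lambda W+\frac{2S\tau}T\Big]\le\tfrac83M^2\kappa^2(1+\Lambda)S.
$$

Since $\int\omega\,dQ=3S$, Pinsker's inequality and Cauchy–Schwarz yield

$$
\int\big|\mathbb E^xX_x-\mathbb E^gX_x\big|\,Q(dx)\le\int\omega(x)\sqrt{K_x/2}\;Q(dx)\le2M\kappa\sqrt{1+\Lambda}\,S.
$$

Choose $\kappa$ small enough that the right side is at most $S/2$. Together with (11), this shows that the Bayesian regret is at least $\kappa\big(S/2-(1+\Lambda)\sqrt T\big)$. In (L), the choice $\kappa=1/15$ is valid and gives the stated constants. ∎

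The subtracted term cannot be removed. If $Q$ is a point mass, then $\mathcal C_T(Q)=\sqrt T$ and TS has no regret.

## V. Application to Densities and Singular Laws

In setting (H), Theorems 2 and 3 give

$$
c\,\mathcal D_T(Q)-C\sqrt T\le\mathrm R^{\rm opt}_T(Q)\le\mathrm R^{\rm TS}_T(Q)\le C\,\mathcal D_T(Q). \tag{12}
$$

To evaluate $\mathcal D_T(Q)$, put $y_I=TQ(I)\ell_I^{2\nu}$. The contribution of $I$ to (9) is $\ell_I^{-\nu}(\sqrt{y_I}+y_I)$, and for every $b\in[\frac12,1]$,

$$
\ell_I^{-\nu}(\sqrt{y_I}+y_I)\ge\ell_I^{-\nu}y_I^b=T^bQ(I)^b\,\ell_I^{\nu(2b-1)}. \tag{13}
$$

The first consequence is a bandit counterpart of Zador's formula in quantization [19], [20].

**Corollary 1.** *In setting (H), let $\beta=(\nu+d)/(2\nu+d)$, and let $q$ be the density of the absolutely continuous part of $Q$. Then*

$$
c\int q^\beta\le\liminf_{T\to\infty}\frac{\mathrm R^{\rm opt}_T(Q)}{T^\beta}\le\limsup_{T\to\infty}\frac{\mathrm R^{\rm TS}_T(Q)}{T^\beta}\le C\int q^\beta.
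$$

*Moreover, $\mathrm R^{\rm TS}_T(Q)\le CT^\beta$ for all $Q$ and $T$.*

*Proof.* Note that $\nu(2\beta-1)=d(1-\beta)$. Hölder's inequality gives $Q(I)^\beta\ell_I^{d(1-\beta)}\ge\int_Iq^\beta$. By (13), $\mathcal D_T(Q)\ge T^\beta\int q^\beta$. Since $\beta>1/2$, the lower bound follows from (12).

For the upper bound, fix a dyadic generation $n$. For large $T$, every cube $J$ of this generation with $Q(J)>0$ has $y_J\ge1$. Split each such $J$ into $N^d$ equal cubes, where $N$ is a power of two between $y_J^{1/(2\nu+d)}$ and twice that number. By Cauchy–Schwarz, these cubes contribute at most

$$
\ell_J^{-\nu}\big(N^{d/2}\sqrt{y_J}+N^{-\nu}y_J\big)\le C\ell_J^{-\nu}y_J^\beta=CT^\beta Q(J)^\beta\ell_J^{d(1-\beta)}.
$$

Thus $\mathcal D_T(Q)\le CT^\beta\int q_n^\beta$, where $q_n=Q(J)/\ell_J^d$ on $J$. For $n=0$ this holds for all $T$, which proves the last claim.

As $n\to\infty$, the differentiation theorem for measures gives $q_n\to q$ almost everywhere. The functions $q_n^\beta$ are bounded in $L^{1/\beta}$ and hence uniformly integrable. Therefore $\int q_n^\beta\to\int q^\beta$. ∎

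When $A^\star$ has a density, the order of the regret can be written as

$$
T^\beta\exp\big((1-\beta)\,\mathrm H_\beta(A^\star)\big),\qquad\mathrm H_\beta(A^\star):=\frac1{1-\beta}\log\int q^\beta,
$$

where $\mathrm H_\beta$ is the Rényi differential entropy.

No function of the Shannon differential entropy can play this role. Let $q$ spread half of its mass uniformly over the cube, and half uniformly over a set of volume $v$. As $v\to0$, its Shannon entropy tends to $-\infty$, while $\int q^\beta\ge2^{-\beta}$. For a uniform density with the same Shannon entropy, the corresponding integral tends to $0$.

For singular $Q$, Corollary 1 gives regret $o(T^\beta)$. The bounds (12) still identify the rate, as the following example shows. Its equation parallels the one for the quantization dimension of self-similar measures [20].

**Corollary 2.** *In setting (H) with $d=1$, let the binary digits of $A^\star$ be independent Bernoulli$(\gamma)$ variables, where $0<\gamma<1$. Let $b\in(\frac12,1)$ be the unique solution of*

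$$
\gamma^b+(1-\gamma)^b=2^{\nu(2b-1)}.
$$

*Then $\mathrm R^{\rm opt}_T(Q)$ and $\mathrm R^{\rm TS}_T(Q)$ are both $\Theta(T^b)$ as $T\to\infty$.*

*Proof.* The left side decreases in $b$ and the right side increases. The left side is larger at $b=\frac12$ and smaller at $b=1$, so $b$ is well defined.

The equation says that the weight $Q(I)^b\ell_I^{\nu(2b-1)}$ of a dyadic interval equals the sum of its children's weights. These weights therefore sum to $1$ over every finite dyadic partition, and (13) gives $\mathcal D_T(Q)\ge T^b$.

For the partition into non-heavy children of heavy intervals, we have $4^{-\nu}\min(\gamma,1-\gamma)\le y_I<1$. On this range, (13) is reversed up to a factor depending only on $\nu$ and $\gamma$. Hence $\mathcal D_T(Q)=\Theta(T^b)$, and (12) concludes the proof. ∎

All these laws have full support, so covering numbers do not distinguish them. For Lipschitz rewards, the covering bound of [4], with the generic information ratio of the order of the number of cells, has exponent $2/3$. The correct exponent is smaller for every $\gamma\ne\frac12$, and it tends to $\frac12$ as $\gamma\to0$.

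## VI. Conclusion

We determined how much Bayesian regret a given law of the optimal action allows, for Lipschitz rewards on compact metric spaces and for Hölder rewards on the cube. Thompson Sampling attains the best possible guarantee for every law, up to constant factors and an additive $O(\sqrt T)$. For densities, that guarantee is governed by the Rényi entropy of order $(\nu+d)/(2\nu+d)$.

The hard priors in Theorem 3 depend on the horizon, and a particular fixed prior may be much easier. Two questions remain open: the sharp dependence on $d$ in setting (H), and whether stability in Theorem 1 can be replaced by an ordinary regret bound on each cell.
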